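\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{ass}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Gr}{\mathcal{G}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}

\title{\bf\Large A short convergence proof for the direct extension of ADMM
with $(m-2)$ strongly convex blocks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The direct extension of the alternating direction method of multipliers
(e-ADMM) to separable convex problems with $m\ge3$ blocks can diverge. Tao and
Yuan proved that it converges if the last $(m-2)$ functions are strongly convex
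and the penalty parameter lies in an explicit interval. We give a short,
self-contained proof of their theorem. We combine the first subproblem of one
iteration with the other subproblems of the preceding iteration. This yields an
identity whose remainder, once summed over the iterations, is bounded by the
Cauchy--Schwarz inequality, with no auxiliary parameter to tune. The proof
covers the whole interval of Tao and Yuan for every $m\ge3$, and a larger one
for $m\ge5$. An ergodic $O(1/t)$ rate follows under the same restriction.
\end{abstract}

\section{Introduction}

This paper concerns the linearly constrained separable problem
\begin{equation}\label{model}
\min\Big\{\sum_{i=1}^m\theta_i(x_i)\;\Big|\;\sum_{i=1}^mA_ix_i=b,\ \
x_i\in\X_i,\ i=1,\dots,m\Big\}.
\end{equation}
Here $m\ge3$, each $\theta_i:\R^{n_i}\to\R$ is convex and possibly nonsmooth,
each $\X_i\subseteq\R^{n_i}$ is nonempty, closed and convex,
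$A_i\in\R^{l\times n_i}$, and $b\in\R^l$. For a penalty parameter $\beta>0$ and
a multiplier $z\in\R^l$, the augmented Lagrangian is
\[
\mathcal L_\beta(x_1,\dots,x_m,z):=\sum_{i=1}^m\theta_i(x_i)
-z^\top\Big(\sum_{i=1}^mA_ix_i-b\Big)
+\frac\beta2\Big\|\sum_{i=1}^mA_ix_i-b\Big\|^2 .
\]
From an arbitrary point $(x_2^0,\dots,x_m^0,z^0)$, the scheme under study computes
\begin{subequations}\label{eadmm}
\begin{align}
x_i^{k+1}&=\operatorname*{arg\,min}_{x_i\in\X_i}
\mathcal L_\beta(x_1^{k+1},\dots,x_{i-1}^{k+1},x_i,x_{i+1}^k,\dots,x_m^k,z^k),
\qquad i=1,\dots,m,\label{xstep}\\
z^{k+1}&=z^k-\beta\Big(\sum_{i=1}^mA_ix_i^{k+1}-b\Big).\label{zstep}
\end{align}
\end{subequations}
With two blocks this would be the alternating direction method of multipliers
(ADMM) of \cite{GaMe,GlMa}. As in \cite{TY}, we call \eqref{eadmm} the e-ADMM.
It may diverge already for $m=3$ \cite{CHYY}, even when $A_3$ is the identity
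\cite{XW}, so further hypotheses are needed.

Several results combine strong convexity with an upper bound on $\beta$. For
general $m$, convergence was proved in \cite{HY} with $m$ strongly convex
functions, and $(m-1)$ such functions were treated in \cite{LMZ}. For $m=3$,
two strongly convex functions are assumed in \cite{CSY}, and one in
\cite{CHY,LST}. An extension to $(m-2)$ strongly convex functions is mentioned
in \cite{LST} but not carried out. Tao and Yuan \cite[Theorem 3.1]{TY} proved
convergence for every $m\ge3$ when $\theta_3,\dots,\theta_m$ are strongly convex
with moduli $\mu_3,\dots,\mu_m$, all $A_i$ have full column rank, and
\begin{equation}\label{TYrange}
0<\beta<\min_{3\le i\le m}
\frac{\mu_i}{\max\{4m-10,\,3m-6.5\}\,\|A_i^\top A_i\|}.
\end{equation}
We know of no other proof of this theorem. The multiple-block methods obtained
from operator splitting in \cite{CLL,DY} differ from \eqref{eadmm}, and their
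convergence theorems do not cover it. The proof in \cite{TY} passes through
eight lemmas. It splits the crossing terms into five groups, estimates them with
three free parameters, and then searches for parameter values that make all the
resulting coefficients positive.

Our aim is to show that these steps can be avoided. We prove convergence under
the condition
\begin{equation}\label{cond}
\rho:=\sum_{i=3}^m\frac{\beta\|A_i^\top A_i\|}{\mu_i+\beta\|A_i^\top A_i\|}
<\frac27 ,
\end{equation}
which is implied by \eqref{TYrange}. There are three simplifications. First, we
take the $x_1$-subproblem one iteration later than the others, and the crossing
terms involving $x_1$ and $z$ then cancel or telescope. Second, we compare
consecutive iterates for the block $x_2$ only, whereas \cite{TY} does so for all
of $x_2,\dots,x_m$ and must then control the resulting second differences.
Third, we sum over the iterations before estimating the remainder, so that each
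strongly convex block is represented by a single number.

The individual tools have precedents. For two blocks, the vector $u^k$ used
below is the error in the Douglas--Rachford variable of ADMM \cite{EB,Ga}.
Adding strongly convex blocks to a Douglas--Rachford iteration as a perturbation
is the idea behind the multiple-block method of Davis and Yin \cite{DY}.
Potential functions containing a telescoping inner product are used by Malitsky
and Tam \cite{MT} and by Rieger and Tam \cite{RT}. The latter paper, although
about different algorithms, is the closest in technique, since it also bounds
increments through the nonexpansiveness of a resolvent. Estimating $\ell^2$
norms over finite windows is customary in input--output stability theory
\cite{DV}, and our last step is the usual cluster-point argument, found also in
\cite{LST,TY}. We invoke no result from these works.

Section~\ref{sec:pre} fixes the notation and hypotheses. Section~\ref{sec:conv}
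contains the convergence proof. Section~\ref{sec:rate} derives the ergodic rate
as a by-product, and Section~\ref{sec:end} concludes.

\section{Preliminaries}\label{sec:pre}

We collect here the notation, the hypotheses, and two standard properties of the
optimality condition of \eqref{model}.

\subsection{Notation}

We use the Euclidean inner product and norm for vectors, and the spectral norm
for matrices. We write $w=(x_1,\dots,x_m,z)$, and $\{w^k\}_{k\ge1}$ always
denotes the iterates of \eqref{eadmm}. For any sequence,
$\Delta v^k:=v^k-v^{k-1}$. Empty sums are zero. Strong convexity of $f$ with
modulus $\mu$ means that
\begin{equation}\label{sc}
f((1-t)x+tx')\le(1-t)f(x)+tf(x')-\frac\mu2t(1-t)\|x-x'\|^2
\end{equation}
for all $x,x'$ and $t\in[0,1]$. The set of saddle points of the Lagrangian
$\mathcal L_0$ on $\X_1\times\dots\times\X_m\times\R^l$ is denoted by $\W^*$.

\subsection{Assumptions}

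The following two hypotheses are in force throughout.

\begin{ass}\label{A1}
For $i=3,\dots,m$, the function $\theta_i$ is strongly convex with modulus
$\mu_i>0$. Each of $A_1,\dots,A_m$ has full column rank.
\end{ass}

\begin{ass}\label{A2}
The set $\W^*$ is nonempty.
\end{ass}

We put $\mu_1=\mu_2=0$. By the rank condition, each subproblem \eqref{xstep} has
exactly one solution. Assumption~\ref{A1} is that of \cite{TY}. In place of
Assumption~\ref{A2}, that paper assumes solvability and a relative-interior
condition, and uses them only to infer that $\W^*\ne\emptyset$. Since the
conclusion is convergence to a point of $\W^*$, nothing is lost by assuming this
directly. It holds, for instance, if \eqref{model} has a solution and also a
feasible point with each $x_i$ in the relative interior of $\X_i$
\cite[Corollaries 28.2.2 and 28.3.1]{Ro}.

\subsection{Optimality conditions as variational inequalities}

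Let $\Gr_i$ be the set of pairs $(x,\lambda)\in\X_i\times\R^l$ such that
\begin{equation}\label{VI}
\theta_i(\xi)-\theta_i(x)-\ip{\lambda}{A_i(\xi-x)}\ge0
\qquad\forall\,\xi\in\X_i .
\end{equation}
By the definition of a saddle point, $w^*\in\W^*$ if and only if
\begin{equation}\label{KKT}
(x_i^*,z^*)\in\Gr_i\quad(i=1,\dots,m)
\qquad\text{and}\qquad\sum_{i=1}^mA_ix_i^*=b .
\end{equation}

\begin{lemma}\label{lem:mono}
Each set $\Gr_i$ is closed, and any $(x,\lambda),(x',\lambda')\in\Gr_i$ satisfy
\begin{equation}\label{mono}
\ip{\lambda-\lambda'}{A_i(x-x')}\ge\mu_i\|x-x'\|^2 .
\end{equation}
\end{lemma}

\begin{proof}
The set $\X_i$ is closed and the finite convex function $\theta_i$ is
continuous, so $\Gr_i$ is closed. Take $\xi=(1-t)x+tx'$ in \eqref{VI}, apply
\eqref{sc}, divide by $t$ and let $t\downarrow0$. This gives
$\theta_i(x')-\theta_i(x)-\ip{\lambda}{A_i(x'-x)}\ge\frac{\mu_i}2\|x-x'\|^2$.
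Exchange the two pairs and add.
\end{proof}

\section{Convergence}\label{sec:conv}

We first express the subproblems in terms of errors. We then derive an identity
for one step, sum it, and deduce the theorem.

\subsection{Rewriting the subproblems in terms of errors}

Fix any $w^*\in\W^*$ and define
\[
a_i^k:=\beta A_i(x_i^k-x_i^*),\qquad e^k:=z^k-z^*,\qquad
s^k:=\sum_{i=3}^ma_i^k,\qquad u^k:=e^k+a_2^k+s^k .
\]
For $k\ge1$ and $i=1,\dots,m$, let
\begin{equation}\label{ydef}
y_i^k:=e^k+\sum_{j>i}\Delta a_j^k,\qquad
c_i:=\frac{\mu_i}{\beta\|A_i^\top A_i\|}.
\end{equation}
The update \eqref{zstep} reads $e^{k+1}=e^k-\sum_{i=1}^ma_i^{k+1}$. From this and
the definitions,
\begin{equation}\label{rel}
a_1^{k+1}=e^k-u^{k+1},\qquad y_1^{k+1}=e^k+\Delta u^{k+1},\qquad
y_2^k=u^k-a_2^k-s^{k-1}.
\end{equation}
The first-order condition of the subproblem defining $x_i^k$ is
$(x_i^k,\lambda)\in\Gr_i$, where
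\[
\lambda=z^{k-1}-\beta\Big(\sum_{j\le i}A_jx_j^k+\sum_{j>i}A_jx_j^{k-1}-b\Big)
=z^k+\sum_{j>i}\Delta a_j^k .
\]
In other words,
\begin{equation}\label{opt}
(x_i^k,\,z^*+y_i^k)\in\Gr_i\qquad(k\ge1,\ i=1,\dots,m).
\end{equation}
Applying \eqref{mono} to this pair and to $(x_i^*,z^*)$, we obtain
\begin{equation}\label{star}
\ip{y_i^k}{a_i^k}\ge\beta\mu_i\|x_i^k-x_i^*\|^2\ge c_i\|a_i^k\|^2
\qquad(k\ge1,\ i=1,\dots,m).
\end{equation}

Our potential function is
\[
\Phi_k:=\tfrac12\|u^k\|^2-\ip{a_2^k}{s^{k-1}}\qquad(k\ge1).
\]
The $x_2$-subproblem shows that it is nonnegative, and also bounds the
increments of $a_2^k$.

\begin{lemma}\label{lem:two}
For every $k\ge1$,
\begin{align}
\Phi_k&\ge\tfrac12\|u^k-a_2^k\|^2+\tfrac12\|a_2^k\|^2,\label{lower}\\
\|\Delta a_2^{k+1}\|&\le\|\Delta u^{k+1}\|+\|s^k\|+\|s^{k-1}\|.\label{incr}
\end{align}
\end{lemma}

\begin{proof}
By \eqref{rel}, the left side of \eqref{lower} minus the right side equals
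$\ip{y_2^k}{a_2^k}$, which is nonnegative by \eqref{star}. Next, apply
\eqref{mono} to the pairs \eqref{opt} with $i=2$ and indices $k+1$ and $k$. This
gives $\ip{\Delta y_2^{k+1}}{\Delta a_2^{k+1}}\ge0$, which by \eqref{rel} means
$\|\Delta a_2^{k+1}\|^2\le\ip{\Delta u^{k+1}-\Delta s^k}{\Delta a_2^{k+1}}$.
Hence $\|\Delta a_2^{k+1}\|\le\|\Delta u^{k+1}-\Delta s^k\|$, and \eqref{incr}
follows.
\end{proof}

\subsection{Shifting the first block by one iteration}

We add the inequalities \eqref{star}, with index $k+1$ for the first block and
index $k$ for the others:
\begin{equation}\label{gk}
g_k:=\ip{y_1^{k+1}}{a_1^{k+1}}+\sum_{i=2}^m\ip{y_i^k}{a_i^k}
\ \ge\ \sum_{i=3}^mc_i\|a_i^k\|^2\qquad(k\ge1).
\end{equation}

\begin{lemma}\label{lem:id}
For every $k\ge1$,
\begin{equation}\label{id}
\Phi_{k+1}-\Phi_k+\tfrac12\|\Delta u^{k+1}\|^2+g_k
=R_k:=-\ip{\Delta a_2^{k+1}}{s^k}+\sum_{3\le i<j\le m}\ip{a_i^k}{\Delta a_j^k}.
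\end{equation}
\end{lemma}

\begin{proof}
From \eqref{rel} and \eqref{ydef}, respectively,
\begin{align*}
\ip{y_1^{k+1}}{a_1^{k+1}}
&=\ip{e^k}{e^k-u^k}-\ip{\Delta u^{k+1}}{u^{k+1}},\\
\sum_{i=2}^m\ip{y_i^k}{a_i^k}
&=\ip{e^k}{u^k-e^k}+\ip{a_2^k}{\Delta s^k}
+\sum_{3\le i<j\le m}\ip{a_i^k}{\Delta a_j^k}.
\end{align*}
The terms containing $e^k$ cancel in the sum. It remains to substitute
\begin{align*}
\ip{\Delta u^{k+1}}{u^{k+1}}
&=\tfrac12\|u^{k+1}\|^2-\tfrac12\|u^k\|^2+\tfrac12\|\Delta u^{k+1}\|^2,\\
\ip{a_2^k}{\Delta s^k}
&=\ip{a_2^{k+1}}{s^k}-\ip{a_2^k}{s^{k-1}}-\ip{\Delta a_2^{k+1}}{s^k}.\qedhere
\end{align*}
\end{proof}

\subsection{Summing over the iterations}

In view of \eqref{incr}, the remainder $R_k$ is controlled by $\Delta u^{k+1}$
and the errors of the strongly convex blocks. After summation, these are exactly
the quantities whose squares the left side of \eqref{id} provides. For integers
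$1\le p\le q$, put
\[
\alpha_i:=\Big(\sum_{k=p-1}^q\|a_i^k\|^2\Big)^{1/2}\quad(i\ge3),\qquad
\sigma:=\sum_{i=3}^m\alpha_i,\qquad
\delta:=\Big(\sum_{k=p}^q\|\Delta u^{k+1}\|^2\Big)^{1/2}.
\]
Note that the number $\rho$ in \eqref{cond} equals $\sum_{i=3}^m1/(1+c_i)$.

\begin{lemma}\label{lem:sum}
For all $1\le p\le q$,
\begin{equation}\label{key}
\Phi_{q+1}+\frac12(\delta-\sigma)^2+\Big(\frac1\rho-\frac72\Big)\sigma^2
\ \le\ C_p:=\Phi_p+\sum_{i=3}^mc_i\|a_i^{p-1}\|^2 .
\end{equation}
\end{lemma}

\begin{proof}
Measure sequences indexed by $k=p,\dots,q$ in the $\ell^2$ norm. For $i\ge3$,
both $(a_i^k)$ and $(a_i^{k-1})$ have norm at most $\alpha_i$. By the triangle
inequality, $(\Delta a_i^k)$ has norm at most $2\alpha_i$, and both $(s^k)$ and
$(s^{k-1})$ have norm at most $\sigma$. By \eqref{incr}, $(\Delta a_2^{k+1})$
then has norm at most $\delta+2\sigma$. The Cauchy--Schwarz inequality gives
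\begin{equation}\label{Rsum}
\sum_{k=p}^qR_k\le(\delta+2\sigma)\sigma+2\sum_{3\le i<j\le m}\alpha_i\alpha_j
=\delta\sigma+3\sigma^2-\sum_{i=3}^m\alpha_i^2 .
\end{equation}
By \eqref{gk}, $\sum_{k=p}^qg_k\ge\sum_{i=3}^mc_i(\alpha_i^2-\|a_i^{p-1}\|^2)$.
Summing \eqref{id} over $k=p,\dots,q$ and completing the square, we therefore get
\[
\Phi_{q+1}+\frac12(\delta-\sigma)^2-\frac72\sigma^2
+\sum_{i=3}^m(1+c_i)\alpha_i^2\le C_p .
\]
Finally, $\sigma^2\le\rho\sum_{i=3}^m(1+c_i)\alpha_i^2$, again by the
Cauchy--Schwarz inequality.
\end{proof}

\subsection{Main result}

\begin{theorem}\label{thm:main}
Let $m\ge3$ and let Assumptions~\ref{A1} and~\ref{A2} be satisfied. If $\beta>0$
satisfies \eqref{cond}, then from any starting point the iterates $w^k$ of
\eqref{eadmm} converge to a point of $\W^*$. Condition \eqref{cond} holds whenever
\begin{equation}\label{range}
0<\beta<\min_{3\le i\le m}\frac{\mu_i}{(3.5m-8)\,\|A_i^\top A_i\|},
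\end{equation}
and in particular on the whole interval \eqref{TYrange}.
\end{theorem}

\begin{proof}
\emph{Boundedness.} By \eqref{lower} and \eqref{cond}, the three terms on the
left of \eqref{key} are nonnegative, and the coefficient of $\sigma^2$ is
positive. Taking $p=1$, we see that $\Phi_{q+1}$, $\sigma$ and $\delta$ are
bounded independently of $q$. Hence
\begin{equation}\label{limits}
a_i^k\to0\quad(i\ge3),\qquad\Delta u^k\to0,\qquad
\Delta a_2^k\to0,\qquad\Delta e^k\to0 .
\end{equation}
Here the third limit comes from \eqref{incr}, and the fourth from
$e^k=u^k-a_2^k-s^k$. By \eqref{lower}, $a_2^k$ and $u^k$ are bounded. So are
$e^k$ and $a_1^{k+1}=e^k-u^{k+1}$. Since every $A_i$ has full column rank,
$\{w^k\}$ is bounded, and some subsequence $\{w^{k_\nu}\}$ has a limit $w^\infty$.

\emph{Optimality of $w^\infty$.} By \eqref{ydef} and \eqref{limits},
$z^*+y_i^{k_\nu}\to z^\infty$. Since $\Gr_i$ is closed, \eqref{opt} gives
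$(x_i^\infty,z^\infty)\in\Gr_i$ for every $i$. Moreover,
$\sum_{i=1}^mA_ix_i^k-b=-\Delta e^k/\beta\to0$. Thus $w^\infty\in\W^*$ by
\eqref{KKT}.

\emph{Convergence of the whole sequence.} The point $w^*\in\W^*$ was arbitrary,
so everything above, including \eqref{limits}, holds with $w^*:=w^\infty$. For
this choice $a_2^{k_\nu}\to0$ and $u^{k_\nu}\to0$, while $a_i^k\to0$ along the
full sequence for $i\ge3$. Hence $C_{k_\nu}\to0$. By \eqref{key},
$0\le\Phi_k\le C_{k_\nu}$ for all $k>k_\nu$, so $\Phi_k\to0$. Now \eqref{lower}
gives $a_2^k\to0$ and $u^k\to0$, and then $e^k\to0$ and $a_1^k\to0$. By the rank
condition, $w^k\to w^\infty$.

\emph{The intervals.} Under \eqref{range}, $1+c_i>\frac72(m-2)$ for each of the
$m-2$ indices $i\ge3$, so $\rho<\frac27$. The number $3.5m-8$ equals $3m-6.5$
for $m=3$ and is at most $4m-10$ for $m\ge4$. Thus \eqref{TYrange} implies
\eqref{range}.
\end{proof}

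\begin{remark}
The intervals \eqref{TYrange} and \eqref{range} coincide for $m=3,4$, and
\eqref{range} is strictly larger for $m\ge5$. Condition \eqref{cond} allows still
larger values of $\beta$ when the ratios $\mu_i/\|A_i^\top A_i\|$, $i\ge3$, are
not all equal. We do not claim that the constant $2/7$ is optimal.
\end{remark}

\section{Ergodic convergence rate}\label{sec:rate}

In \cite[Section 4]{TY}, $O(1/t)$ bounds on the constraint violation and the
objective error are obtained on an interval smaller than \eqref{TYrange}. The
identity \eqref{id} gives such bounds with no further restriction on $\beta$.

\begin{theorem}
Under the hypotheses of Theorem~\ref{thm:main}, let $w^*\in\W^*$ and
$\bar x_i^t:=\frac1t\sum_{k=2}^{t+1}x_i^k$. Then
\[
\Big\|\sum_{i=1}^mA_i\bar x_i^t-b\Big\|=O(1/t),\qquad
\Big|\sum_{i=1}^m\big(\theta_i(\bar x_i^t)-\theta_i(x_i^*)\big)\Big|=O(1/t).
\]
\end{theorem}

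\begin{proof}
By \eqref{zstep}, $r^t:=\sum_{i=1}^mA_i\bar x_i^t-b=(z^1-z^{t+1})/(\beta t)$.
Since $\{z^k\}$ is bounded, the first assertion holds. For $p=1$ the numbers
$\sigma$ and $\delta$ are bounded independently of $q$, so \eqref{id},
\eqref{Rsum} and $\Phi_{q+1}\ge0$ show that $\Gamma:=\sum_{k\ge1}g_k<\infty$.
Taking $\xi=x_i^*$ in \eqref{VI} for the pair \eqref{opt} gives
\[
\theta_i(x_i^k)-\theta_i(x_i^*)-\ip{z^*}{A_i(x_i^k-x_i^*)}
\le\ip{y_i^k}{a_i^k}/\beta .
\]
Sum this over $i$ and over $k=2,\dots,t+1$. The inner products on the right are
distinct terms of the series defining $\Gamma$, all of whose terms are
nonnegative. Dividing by $t$ and using convexity, we obtain the upper bound in
\[
0\le\sum_{i=1}^m\big(\theta_i(\bar x_i^t)-\theta_i(x_i^*)\big)-\ip{z^*}{r^t}
\le\frac{\Gamma}{\beta t}.
\]
The lower bound follows from \eqref{KKT}. As $\|r^t\|=O(1/t)$, the second
assertion holds too.
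\end{proof}

\section{Conclusions}\label{sec:end}

We have reproved the theorem of Tao and Yuan on the e-ADMM with $(m-2)$ strongly
convex functions, for all $m\ge3$ and all penalty parameters that it allows. The
proof uses the monotonicity of each block relative to a solution, and the
monotonicity of the second block between consecutive iterates. After the first
block is shifted by one iteration, these facts combine into the single estimate
\eqref{key}, which gives both the restriction on $\beta$ and the convergence of
the iterates.

\begin{thebibliography}{99}
\small

\bibitem{CHY} X.~Cai, D.~Han and X.~Yuan, On the convergence of the direct
extension of ADMM for three-block separable convex minimization models with one
strongly convex function, \emph{Comput. Optim. Appl.} 66 (2017), 39--73.

\bibitem{CLL} R.~Campoy, S.~B.~Lindstrom and C.~L\'opez-Pastor, A unified family
of multiblock ADMM schemes by means of graph splitting, arXiv:2610.36278, 2026.

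\bibitem{CHYY} C.~Chen, B.~He, Y.~Ye and X.~Yuan, The direct extension of ADMM
for multi-block convex minimization problems is not necessarily convergent,
\emph{Math. Program.} 155 (2016), 57--79.

\bibitem{CSY} C.~Chen, Y.~Shen and Y.~You, On the convergence analysis of the
alternating direction method of multipliers with three blocks,
\emph{Abstr. Appl. Anal.} (2013), Article 183961.

\bibitem{DY} D.~Davis and W.~Yin, A three-operator splitting scheme and its
optimization applications, \emph{Set-Valued Var. Anal.} 25 (2017), 829--858.

\bibitem{DV} C.~A.~Desoer and M.~Vidyasagar, \emph{Feedback Systems:
Input--Output Properties}, Academic Press, 1975.

\bibitem{EB} J.~Eckstein and D.~P.~Bertsekas, On the Douglas--Rachford splitting
method and the proximal point algorithm for maximal monotone operators,
\emph{Math. Program.} 55 (1992), 293--318.

\bibitem{Ga} D.~Gabay, Applications of the method of multipliers to variational
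inequalities, in M.~Fortin and R.~Glowinski (eds.), \emph{Augmented Lagrangian
Methods}, North-Holland, 1983, 299--331.

\bibitem{GaMe} D.~Gabay and B.~Mercier, A dual algorithm for the solution of
nonlinear variational problems via finite element approximation,
\emph{Comput. Math. Appl.} 2 (1976), 17--40.

\bibitem{GlMa} R.~Glowinski and A.~Marrocco, Sur l'approximation, par
\'el\'ements finis d'ordre un, et la r\'esolution, par p\'enalisation-dualit\'e,
d'une classe de probl\`emes de Dirichlet non lin\'eaires,
\emph{RAIRO Anal. Num\'er.} 9 (1975), 41--76.

\bibitem{HY} D.~Han and X.~Yuan, A note on the alternating direction method of
multipliers, \emph{J. Optim. Theory Appl.} 155 (2012), 227--238.

\bibitem{LST} M.~Li, D.~Sun and K.-C.~Toh, A convergent 3-block semi-proximal
ADMM for convex minimization problems with one strongly convex block,
\emph{Asia-Pac. J. Oper. Res.} 32 (2015), 1550024; arXiv:1410.7933.

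\bibitem{LMZ} T.~Lin, S.~Ma and S.~Zhang, On the sublinear convergence rate of
multi-block ADMM, \emph{J. Oper. Res. Soc. China} 3 (2015), 251--274.

\bibitem{MT} Y.~Malitsky and M.~K.~Tam, A forward-backward splitting method for
monotone inclusions without cocoercivity, \emph{SIAM J. Optim.} 30 (2020),
1451--1472.

\bibitem{RT} J.~Rieger and M.~K.~Tam, Backward-forward-reflected-backward
splitting for three operator monotone inclusions, \emph{Appl. Math. Comput.} 381
(2020), 125248; arXiv:2001.07327.

\bibitem{Ro} R.~T.~Rockafellar, \emph{Convex Analysis}, Princeton University
Press, 1970.

\bibitem{TY} M.~Tao and X.~Yuan, Convergence analysis of the direct extension of
ADMM for multiple-block separable convex minimization, \emph{Adv. Comput. Math.}
44 (2018), 773--813. Statements and numbering are quoted from arXiv:1609.07221.

\bibitem{XW} K.~Xu and X.~Wang, AI-assisted discovery and construction of a
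counterexample to the convergence of three-block ADMM with the identity matrix
as its third constraint block, arXiv:2608.14396, 2026.

\end{thebibliography}
\end{document}
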